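\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\bx{{\boldsymbol x}}
\def\bm{{\boldsymbol m}}
\def\bfone{{\boldsymbol 1}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\KL{{\sf KL}}
\def\sH{{\sf H}}
\def\sR{{\sf R}}
\def\rL{{\sf least}}
\def\rM{{\sf most}}
\def\rR{{\sf rand}}
\def\rI{{\sf iso}}
\def\rF{{\sf fill}}
\def\tm{{\rm m}}
\def\tc{{\rm c}}
\def\de{{\rm d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\title{Least Confident First: Optimal Orderings for Diffusions\\ on Random Constraint Satisfaction Problems of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

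\begin{document}
\maketitle

\begin{abstract}
A masked diffusion can generate the coordinates of a discrete vector in any order, and the usual practice is to start with those about which the model is most confident. We determine the optimal order for planted random constraint satisfaction problems with any Boolean predicate, in the regime of many weak constraints where they become mean-field spin glasses. We optimize the likelihood loss over all local samplers, with any adaptive order, any denoiser and any bounded number of rounds. We prove that:
$(i)$~The best masked diffusion reveals the \emph{least} confident variables first, while the usual practice never improves on a random order;
$(ii)$~The best of all coordinatewise noise processes is a Gaussian diffusion that acts only on the least confident variables;
$(iii)$~For soft $k$-XORSAT these methods have distinct thresholds for every $k\ge3$, and for large $k$ plain Gaussian diffusion beats masked diffusion under every local ordering.
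\end{abstract}

\section{Introduction}

Denoising diffusions \cite{SWMG15,HJA20,AJH21} build a sample by revealing information about it a little at a time. For discrete data one has to choose both the kind of noise and the order in which coordinates receive information. With masking noise, the standard choice is to reveal first the coordinates whose predicted marginals are most polarized \cite{GLLZ19,CZJ22,KSK25}.

Bhatt, Gupta, Kolossov and Montanari \cite{BGKM26} compared these choices on random constraint satisfaction problems (CSPs). In their experiments Gaussian noise beats masking in random order, and good orderings bring large gains. For $k$-XORSAT they show that an order based on leaf removal reaches the dynamical phase transition, whereas confidence brings no gain. They also point out that there is no general theory of ordering. This leaves two questions. \emph{What is the best order? Does the advantage of Gaussian noise survive once the order is optimized?}

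We answer both for CSPs in which each variable takes part in many weak constraints. This is the regime in which random CSPs turn into mixed $p$-spin glasses \cite{DMS17,JMSS23}. Our findings are as follows.

\emph{1. The least confident variables should go first.} For every predicate and every temperature, no local masked sampler has a smaller loss than belief propagation (BP) with this order. The optimal loss is the value of a stopping problem for a single variable.

\emph{2. The same principle gives the optimal noise.} Allow every variable to choose an arbitrary noisy channel in every round. The optimum is then attained by a Gaussian diffusion whose weights are switched on only at the least confident variables.

\emph{3. The popular heuristic points the wrong way.} Revealing the most confident variables first is never better than a random order. A random order, in turn, is never better than isotropic Gaussian diffusion.

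\emph{4. Ordering does not explain the advantage of continuous diffusions.} For soft $k$-XORSAT, the best continuous diffusion has a strictly larger threshold than the best masked one for all $k\ge3$, and the ratio diverges with $k$. For large $k$, even the isotropic diffusion beats every ordering.

Thresholds for random orders and isotropic noise were derived by physics methods in \cite{MRS07,GDKZ24}. Isotropic diffusions for spin glasses were analyzed rigorously in \cite{EMS22,HMP24}. The closest rigorous work is by Huang, Li and Montanari \cite{HLM26a,HLM26b}, who characterize the success of local masked diffusions on sparse random graphs when the order is independent of the instance. Chen and Wang \cite{CW26} separate noise processes by a different measure, the number of calls to an approximate denoiser. Samplers that are not diffusions can reach the reconstruction threshold, see e.g.\ \cite{GZ26}. To our knowledge, the optimization over adaptive orders had not been solved in any spin glass model.

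Several ideas in the proofs come from elsewhere. Bounding a class of algorithms by Bayes estimation on a tree is in the spirit of \cite{CMW20}. Our area formula for the loss is a relative of the Maxwell construction \cite{MMU08} and rests on the identity of \cite{GSV05}. The comparison of measures that alternately evolve and are cut is adapted from work on branching systems with selection \cite{DR11,DFPS19}. The two optimal rules resemble uncertainty sampling in active learning \cite{LG94} and the `push the laggard' strategy of \cite{TT18}.

\section{Setting and background}\label{sec:setting}

\noindent{\bf CSPs with weak constraints.} Fix $f:\{+1,-1\}^k\to\R$ with mean zero. We identify it with its multilinear extension $f(\bx)=\sum_S\hat f(S)\prod_{j\in S}x_j$, assumed to have degree at least two, and set
\[
\xi(q)=\sum_{S\subseteq[k]}\hat f(S)^2q^{|S|}\,,\qquad \Gamma=\xi'(1)\,.
\]
An instance $G$ has $N$ variables and $M=\lfloor\alpha N\rfloor$ clauses, with $\alpha\ge4\|f\|_\infty^2$. Clause $a$ has distinct indices $i_a(1),\dots,i_a(k)$ and signs $s_{a,1},\dots,s_{a,k}$. The target distribution is
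\[
\mu_G(\bx)=\frac1{Z_G}\prod_a\psi_a(\bx)\,,\qquad
\psi_a=1+\frac{f_a}{\sqrt\alpha}\,,\qquad
f_a(\bx)=f(s_{a,1}x_{i_a(1)},\dots,s_{a,k}x_{i_a(k)})\,.
\]
Soft $k$-XORSAT is $f=\beta x_1\cdots x_k$. Soft $k$-SAT is $f=\beta(2^{-k}-\bfone_{\bx=-\bfone})$, and NAE-SAT is similar.

We use the planted ensemble, as in the $k$-SAT training data of \cite{BGKM26}. Draw $\bx^*$ uniformly. For each clause, draw the indices uniformly and then the signs with probability $2^{-k}\psi_a(\bx^*)$. The law of $\bx^*$ given $G$ is then $\mu_G$. We let $N\to\infty$ first and $\alpha\to\infty$ afterwards. Two variables in a common clause are at distance $d_G=1$.

\smallskip\noindent{\bf Local samplers.} A local sampler $\cA$ runs in rounds $\ell=0,\dots,L$. Each variable $i$ has an independent random seed, and produces an observation $y_{i,\ell}$ in each round. Its \emph{view} in round $\ell$ consists of the ball of radius $\ell$ around $i$, with its signs and seeds, and of all $y_{j,t}$ with $t<\ell$ and $t+d_G(i,j)\le\ell$. From this view it computes a channel $Q_{i,\ell}$ with input in $\{+1,-1\}$ and an estimate $\hat m_{i,\ell}\in[-1,1]$. It then draws
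\[
y_{i,\ell}\sim Q_{i,\ell}(\,\cdot\,|\hat m_{i,\ell})\,,\qquad\text{where}\quad Q(\,\cdot\,|m):=\sum_{x=\pm1}\frac{1+xm}2\,Q(\,\cdot\,|x)\,.
\]
In round $L$ all channels are noiseless, and the output is $(y_{i,L})_{i\le N}$. The number $L$ and the maps from views to $(Q,\hat m)$ are arbitrary. They may depend on $\alpha$, but not on $N$ or on the labels of the vertices.

A sampler is \emph{masked} if each channel is either noiseless or uninformative, and revealed variables keep their values. By inserting uninformative rounds, one obtains every masked diffusion with boundedly many steps whose order and denoiser have bounded radius. The order may use degrees, confidence, or any learned local score. The general class also contains uniform discrete diffusions, and Gaussian observations with adaptive diagonal weights.

\smallskip\noindent{\bf Loss.} In the \emph{training process} the channels are chosen in the same way, but $y_{i,\ell}\sim Q_{i,\ell}(\,\cdot\,|x_i^*)$. The loss is the negative evidence lower bound per variable,
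\begin{equation}\label{eq:loss}
\cL_{N,\alpha}(\cA)=\frac1N\sum_{i,\ell}\E\log\frac{Q_{i,\ell}(y_{i,\ell}|x_i^*)}{Q_{i,\ell}(y_{i,\ell}|\hat m_{i,\ell})}
=\frac1NH(\bx^*|G)+\frac1N\E\,\KL(\P_G\|\hat\P_G)\,.
\end{equation}
Here $\P_G$ and $\hat\P_G$ are the laws of the seeds and observations in the training and sampling processes. The second equality holds because the observations determine $\bx^*$. For masked samplers, \eqref{eq:loss} is the usual cross-entropy. The last divergence is at least $\KL(\mu_G\|\hat\mu_G)$, where $\hat\mu_G$ is the output law, with equality for masked samplers that do not use seeds. We write $\cL_\alpha=\liminf_N\cL_{N,\alpha}$.

\smallskip\noindent{\bf Five rules.} Our concrete samplers use warm-start BP, with one iteration per round (Appendix \ref{app:bp}). It returns a field $h_{i,\ell}$, and $\hat m_{i,\ell}=\tanh h_{i,\ell}$. We measure uncertainty by the variance
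\[
v(h)=1-\tanh^2h\,,
\]
so that $v=1$ is least confident and $v=0$ means revealed. A \emph{schedule} is a sequence $1=z_0\ge z_1\ge\dots\ge z_L=0$. The \emph{linear schedule} is $z_\ell=1-\ell/L$. If the mean of $v$ in round $\ell$ is at most $z_\ell$, nothing is observed. Otherwise the mean is lowered to $z_\ell$ by one of the following rules.
\begin{description}
\item[$\rL$:] Unmask the variables with the largest $v$.
\item[$\rM$:] Unmask the variables with the smallest nonzero $v$.
\item[$\rR$:] Unmask a random fraction of the variables.
\item[$\rI$:] At every variable, observe $Y_t=tx+B_t$ for a common time $t$, where $B$ is a Brownian motion.
\item[$\rF$:] At variables with $|h|<b$, observe $Y_t$ until $|h+Y_t|=b$. This replaces $v$ by $\min(v,v(b))$.
\end{description}
When sampling, the last two rules run the diffusion $\de Y=\tanh(h+Y)\de t+\de B$. Means refer to the $N\to\infty$ limit of the training process, so all thresholds are deterministic. Ties are broken by the seeds, and $z_\ell=0$ calls for the noiseless channel.

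\section{Main results}

\subsection{The loss is an area}

Consider one uniform spin observed in Gaussian noise at signal-to-noise ratio $\gamma$. Its field solves
\begin{equation}\label{eq:sde}
\de h_\gamma=\tanh(h_\gamma)\,\de\gamma+\de B_\gamma\,,\qquad h_0=0\,.
\end{equation}
Let $P_s$ be the Markov semigroup of $v(h_\gamma)$ on $[0,1]$, with $0$ absorbing, and put $V_0(\gamma)=\E\,v(h_\gamma)$. We write $\nu(g)=\int g\,\de\nu$, so that $\nu(v)$ is the mean of $\nu$.

When the mean variance is $1-q$, the clauses supply each variable with signal-to-noise ratio $\xi'(q)$. Accordingly, define the nonincreasing function $U$ by
\[
U(\xi'(q))=1-q\quad(0\le q\le1)\,,\qquad U(\gamma)=1\quad(\gamma\le\xi'(0))\,.
\]
A rule acts on the law of $v$, and we call this action a \emph{cut}. Given a rule and a schedule, start from $\gamma_0=0$, $\pi_0=\delta_1$ and set
\begin{equation}\label{eq:se}
\gamma_{\ell+1}=\xi'(1-\pi_\ell(v))\,,\qquad
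\pi_{\ell+1}=\text{the cut of }\pi_\ell P_{\gamma_{\ell+1}-\gamma_\ell}\text{ with target }z_{\ell+1}\,.
\end{equation}
The times $\gamma_\ell$ are nondecreasing, and $\gamma_{L+1}=\Gamma$. The \emph{curve} of the rule is $\nu_\gamma=\pi_\ell P_{\gamma-\gamma_\ell}$ for $\gamma_\ell\le\gamma<\gamma_{\ell+1}$, with $\nu_\Gamma=\delta_0$. Its mean $V(\gamma)=\nu_\gamma(v)$ is nonincreasing, and $V\le U$ because $\pi_\ell(v)=U(\gamma_{\ell+1})$.

\begin{proposition}\label{prop:se}
For each rule $\sR$ and schedule $z$,
\[
\lim_{\alpha\to\infty}\cL_\alpha(\sR,z)=\log2-\frac12\int_0^\Gamma V\,\de\gamma
=\log2-\frac{\xi(1)}2+\frac12\int_0^\Gamma(U-V)\,\de\gamma\,.
\]
\end{proposition}

We denote by $\cL_\sR$ the infimum of this limit over all schedules.

\subsection{Least confident first is optimal (continuous and discrete)}

Let $\sH(h)=\log(2\cosh h)-h\tanh h$ be the entropy of a spin with field $h$.

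\begin{theorem}\label{thm:opt}
For every $f$,
\[
\lim_{\alpha\to\infty}\ \inf_{\cA\ {\rm local,\ masked}}\cL_\alpha(\cA)=\cL_\rL\,,\qquad
\lim_{\alpha\to\infty}\ \inf_{\cA\ {\rm local}}\cL_\alpha(\cA)=\cL_\rF\,.
\]
For both rules, the linear schedule has limiting loss within $\Gamma/(2L)$ of the optimum. Moreover,
\begin{equation}\label{eq:stop}
\cL_\rL=\inf\Big\{\E\,\sH(h_\tau):\ \E\big[v(h_\gamma)\bfone_{\tau>\gamma}\big]\le U(\gamma)\ \text{ for all }\gamma\in[0,\Gamma]\Big\}\,,
\end{equation}
where $\tau$ ranges over randomized stopping times of the diffusion \eqref{eq:sde}.
\end{theorem}

The infima are taken at fixed $\alpha$, so the radius and the number of rounds of the competitors may grow arbitrarily fast with the degree.

To see why low confidence should be preferred, note that information supplied by the clauses costs nothing. The clauses only supply more of it when the mean variance goes down. Unmasking a variable removes variance $v(h)$ at the price $\sH(h)$, and the ratio $\sH(h)/v(h)$ is smallest at $h=0$. The proof shows that this greedy choice also leaves the best state for all later times. It further shows that no other local feature of the instance can help.

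\subsection{The usual heuristic loses to random ordering, which loses to Gaussian noise}

\begin{theorem}\label{thm:rank}
For every $f$,
\[
\cL_\rF\le\cL_\rL\le\cL_\rR\le\cL_\rM\qquad\text{and}\qquad\cL_\rF\le\cL_\rI\le\cL_\rR\,.
\]
\end{theorem}

The inequality $\cL_\rI\le\cL_\rR$ establishes, in the present regime and for all predicates, the comparison observed in \cite{BGKM26}.

\subsection{The phase transitions are distinct}

Now take soft $k$-XORSAT, so that $\xi(q)=\beta^2q^k$. Define
\[
\cE_\sR(\beta)=\cL_\sR-\log2+\beta^2/2\ \ge0\,,\qquad\beta_\sR=\sup\{\beta:\ \cE_\sR(\beta)=0\}\,.
\]
Let $\beta_{\rm d}$ be the infimum of the $\beta$ for which $1-q=V_0(\xi'(q))$ has a solution in $(0,1)$. This is the physics prediction for the dynamical transition of the Ising $k$-spin glass, see e.g.\ \cite{GDKZ24}.

\begin{theorem}\label{thm:thr}
Let $k\ge3$.
\begin{enumerate}
\item[$(a)$] For $\beta<\beta_\rF$ we have $\cE_\rF(\beta)=0$ and $H(\bx^*|G)/N\to\log2-\beta^2/2$. In this range $\cE_\sR$ is therefore the limiting KL divergence per variable in \eqref{eq:loss}, optimized over schedules.
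\item[$(b)$] $0<\beta_\rM<\beta_\rR<\beta_\rL<\beta_\rF\le\beta_{\rm d}$, and $\beta_\rR<\beta_\rI$.
\item[$(c)$] $k\beta_\rL^2\le5.2$. On the other hand $k\beta_\rI^2\to2e>5.4$ as $k\to\infty$, and $k\beta_\rF^2\ge\frac15\log k$ for large $k$.
\end{enumerate}
\end{theorem}

Thus, for $\beta_\rL<\beta<\beta_\rF$, a continuous diffusion samples with vanishing KL divergence per variable, while for every local masked sampler the divergence in \eqref{eq:loss} is of order $N$. This contrasts with hard XORSAT, where a smart order reaches the dynamical transition \cite[Theorem 2]{BGKM26}.

\section{Conclusion}

For random CSPs of large degree we have shown the following.
\begin{enumerate}
\item Information should go to the least confident variables, whether the noise is masking or unrestricted (Theorem \ref{thm:opt}).
\item With a BP denoiser, the opposite rule never improves on a random order, and can be strictly worse (Theorems \ref{thm:rank} and \ref{thm:thr}).
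\item Continuous diffusions have an advantage that no local ordering removes (Theorem \ref{thm:thr}).
\end{enumerate}
These results concern binary variables, planted instances, the loss \eqref{eq:loss}, and a number of rounds that does not grow with $N$. They do not cover hard constraints at fixed density. There the degrees carry useful information, and we do not determine the optimal order.

\appendix

\section{Details on belief propagation}\label{app:bp}

In this appendix we study the training process of an arbitrary local sampler. Constants do not depend on $\alpha$, on the sampler, or on the round. The notation $o(1)$ refers to $\alpha\to\infty$, uniformly over samplers and rounds.

\subsection{Updates}

Define the half log-likelihood ratio of a variable's own observations by
\[
\zeta_{i,\ell}=\frac12\sum_{t\le\ell}\log\frac{Q_{i,t}(y_{i,t}|+1)}{Q_{i,t}(y_{i,t}|-1)}\in[-\infty,\infty]\,,\qquad\zeta_{i,-1}=0\,.
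\]
Let $\partial i$ be the set of clauses containing $i$. Warm-start BP begins with $u^0_{a\to i}=0$ and sets
\[
m^\ell_{j\to a}=\tanh\Big(\zeta_{j,\ell}+\sum_{b\in\partial j\setminus a}u^\ell_{b\to j}\Big)\,,\qquad
u^{\ell+1}_{a\to i}=\frac12\log\frac{\psi_a\big(x_i=+1,(m^\ell_{j\to a})_{j\ne i}\big)}{\psi_a\big(x_i=-1,(m^\ell_{j\to a})_{j\ne i}\big)}\,.
\]
The fields before and after the observation of round $\ell$ are
\[
h_{i,\ell}=\zeta_{i,\ell-1}+\sum_{a\in\partial i}u^\ell_{a\to i}\,,\qquad
h^+_{i,\ell}=\zeta_{i,\ell}+\sum_{a\in\partial i}u^\ell_{a\to i}\,.
\]
These are defined whether or not the sampler uses them. Note that $|u^\ell_{a\to i}|\le C\alpha^{-1/2}$.

\subsection{Tree model}

As $N\to\infty$, the ball of fixed radius around a random variable converges in total variation to a ball in a Galton--Watson tree. In this tree each variable has Poisson$(k\alpha)$ child clauses, the spins are i.i.d.\ uniform, and the signs are planted. Balls around two random variables are asymptotically independent. Hence empirical averages of bounded functions of the views converge in probability to expectations at the root $o$.

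We expose the data of the root in small steps, starting from its degree and seed. Round $\ell$ begins with an \emph{own step}, which exposes $y_{o,\ell}$. If $\ell<L$, it continues with one \emph{clause step} for each $a\in\partial o$. This exposes the part of the next view that lies in the branch of $a$. Write $\cF$ for the data exposed so far. Write $h$ for the current $\zeta_o$ plus the current messages $u_{a\to o}$. A clause step changes $h$ by $\delta=u^{\ell+1}_{a\to o}-u^\ell_{a\to o}$.

\begin{lemma}\label{lem:bp}
After every step, $\E[x_o^*|\cF]=\tanh h$. In a clause step,
\begin{equation}\label{eq:drift}
\E[\delta|\cF]=\big(\tanh h+O(\alpha^{-1/2})\big)\,\E[\delta^2|\cF]\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:gain}
\cL_\alpha(\cA)\ge\log2-\sum_{\ell<L}\E\big[\sH(h^+_{o,\ell})-\sH(h_{o,\ell+1})\big]\,.
\end{equation}
If the sampler uses the BP estimates, then $\cL_{N,\alpha}$ converges to the right-hand side.
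\end{lemma}

\begin{proof}
We first check that every exposed observation was made through a channel determined by exposed data. Inside a branch this follows from the triangle inequality. Across branches, a new observation at depth $d\ge1$ belongs to round $\ell+1-d$. At depth $d'$ outside its branch, its view contains only data of rounds at most $\ell+1-2d-d'\le\ell-1-d'$, and these are already exposed.

Therefore, given the shape of the tree and the seeds, the joint density of spins and exposed data is proportional to $\prod_a\psi_a(\bx)\prod_{j,t}Q_{j,t}(y_{j,t}|x_j)$, with all channels fixed by the data. Summing over the spins in the branch of $a$ gives a function $Z_a^\ell(x_o)$. The usual tree recursion gives $Z_a^\ell(+1)/Z_a^\ell(-1)=\exp(2u^\ell_{a\to o})$. This proves the first claim.

For each $x=\pm1$, the ratio $Z_a^{\ell+1}(x)/Z_a^\ell(x)$ is a probability density for the new data in a clause step. This is seen by integrating the new observations in reverse order of time, and then the new signs. The true density is the one with $x=x_o^*$. The two densities have ratio $e^{2\delta}$, so $\E[e^{-2x_o^*\delta}|\cF,x_o^*]=1$. Expanding the exponential gives
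\[
\E[\delta|\cF]=\E[x_o^*\delta^2|\cF]+O(\E[|\delta|^3|\cF])\,.
\]
Since $\E[x_o^*\delta^2|\cF]=\E[\tanh(h+\delta)\delta^2|\cF]$ and $|\delta|\le C\alpha^{-1/2}$, we obtain \eqref{eq:drift}.

On the tree, the term $(o,\ell)$ of the loss equals
\[
\E\big[\sH(h_{o,\ell})-\sH(h^+_{o,\ell})\big]+\E\,\KL\big(Q_{o,\ell}(\,\cdot\,|\tanh h_{o,\ell})\,\big\|\,Q_{o,\ell}(\,\cdot\,|\hat m_{o,\ell})\big)\,.
\]
The first parts add up to the right-hand side of \eqref{eq:gain}, because the entropy starts at $\log2$ and ends at $0$. On $G$, each term of the loss has nonnegative expectation given $(G,\bx^*)$. Fatou's lemma then gives \eqref{eq:gain}.

With BP estimates, the term $(i,\ell)$ is at most $\log(1+e^{-2x_i^*\zeta_{i,\ell-1}})+C|\partial i|$. The exponential is a likelihood ratio, with conditional mean at most one. So the conditional expectation of the term is at most $\log2+C|\partial i|$, which is uniformly integrable. This proves the last claim.
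\end{proof}

\subsection{All variables share one clock}

Let $A$ be the running sum of $\delta^2$ over clause steps, and $A_\ell$ its value at the start of round $\ell$. Put $q_\ell=\E\tanh^2h^+_{o,\ell}$. The next lemma is the reason why only confidence matters: no order can steer the information coming from the clauses toward chosen variables.

\begin{lemma}\label{lem:clock}
For $\ell<L$, we have $\E|A_{\ell+1}-\xi'(q_\ell)|=o(1)$.
\end{lemma}

\begin{proof}
On the finite graph let $D_i(\bm)=\alpha^{-1}\sum_{a\in\partial i}(\partial_if_a(\bm))^2$, where $\partial_if_a$ is the derivative in $x_i$. We claim that
\begin{equation}\label{eq:mix}
\limsup_{N\to\infty}\ \E\sup_{\bm\in[-1,1]^N}\frac1N\sum_i\big|D_i(\bm)-\xi'(\|\bm\|^2/N)\big|=o(1)\,.
\end{equation}
Fix $\bm$ and signs $w_1,\dots,w_N$. Given $\bx^*$, the sum $\alpha\sum_iw_iD_i(\bm)$ consists of $M$ bounded i.i.d.\ terms, one per clause. If the clause signs were uniform, orthogonality of monomials would give each term the mean
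\[
\Big(\frac1N\sum_iw_i\Big)\,\xi'(\|\bm\|^2/N)+O(1/N)\,.
\]
Planting changes this by $O(\alpha^{-1/2})$. By Hoeffding's inequality, the average of the terms deviates from its mean by $\eps$ with probability at most $2e^{-c\eps^2M}$. For large $\alpha$ this allows a union bound over all $w$ and over a grid of $(3/\eps)^N$ vectors $\bm$. Rounding each coordinate by at most $\eps$ changes the average in \eqref{eq:mix} by $O(\eps)$, and that average is bounded. This proves \eqref{eq:mix}.

Now take $m_j=\tanh h^+_{j,\ell}$. Since $|m_j-m^\ell_{j\to a}|\le C\alpha^{-1/2}$, we have $u^{\ell+1}_{a\to i}=\alpha^{-1/2}\partial_if_a(\bm)+O(\alpha^{-1})$. Also $\|\bm\|^2/N\to q_\ell$ in probability. Passing to the tree,
\[
\E\Big|\sum_{a\in\partial o}(u^{\ell+1}_{a\to o})^2-\xi'(q_\ell)\Big|=o(1)\,.
\]
Finally, $\sum_a(u^{\ell+1}_{a\to o})^2-A_{\ell+1}=2\sum u\,\delta$. The sum is over clause steps, and $u$ is the message about to be updated. Split it into a predictable part and a martingale. By \eqref{eq:drift} and $|u|\le C\alpha^{-1/2}$, its $L^1$ norm is at most $C\alpha^{-1/2}\big(\E A_{\ell+1}+(\E A_{\ell+1})^{1/2}\big)$. As $\E A_{\ell+1}$ is finite, this first shows that $\E A_{\ell+1}\le C$ for large $\alpha$, and then gives the lemma.
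\end{proof}

Let $\cG=\frac12\partial_h^2+\tanh(h)\partial_h$ be the generator of \eqref{eq:sde}. Suppose $F(\gamma,h)$ has bounded derivatives up to order three, and does not depend on $\gamma$ at $h=\pm\infty$. By Taylor's formula and \eqref{eq:drift}, in a clause step
\begin{equation}\label{eq:ito}
\E\big[F(A+\delta^2,h+\delta)-F(A,h)\big|\cF\big]=\big((\partial_\gamma+\cG)F(A,h)+O(\alpha^{-1/2})\big)\,\E[\delta^2|\cF]\,.
\end{equation}
Since $\E A_L\le C$, the errors add up to $o(1)$ whatever the number of rounds.

\section{The one-variable problem}

\subsection{Basic identities}

For $Z$ standard normal,
\begin{align}
P_sg(v(h))&=\sum_{x=\pm1}\frac{1+x\tanh h}2\,\E\,g\big(v(h+sx+\sqrt sZ)\big)\label{eq:P1}\\
&=\frac{e^{-s/2}}{\cosh h}\,\E\Big[\cosh(h+\sqrt sZ)\,g\big(v(h+\sqrt sZ)\big)\Big]\,.\label{eq:P2}
\end{align}
If $g$ is smooth on $[0,1]$, then \eqref{eq:P1} shows that this function has bounded derivatives in $(s,h)$. It solves $\partial_s=\cG$. Direct computation gives
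\begin{equation}\label{eq:gen}
\cG\sH=-v/2\,,\qquad\cG v=-v^2\,,\qquad\cG\sqrt v=-\sqrt v/2\,,\qquad\cG v^2=4v^2-6v^3\,.
\end{equation}
In particular, between cuts the mean of a curve decays at the relative rate $\Lambda(\nu):=\nu(v^2)/\nu(v)$. Without any cuts this rate is
\[
\lambda(\gamma):=-\frac{V_0'(\gamma)}{V_0(\gamma)}=\frac{\int\sech^3(h)\,e^{-h^2/2\gamma}\,\de h}{\int\sech(h)\,e^{-h^2/2\gamma}\,\de h}\,.
\]
Increasing $\gamma$ tilts the weight toward larger $|h|$. So $\lambda$ decreases strictly from $1$ to $1/2$, and $V_0$ is log-convex.

\subsection{Profiles and the comparison principle}

A law $\nu$ on $[0,1]$ has a masked and a continuous \emph{profile}:
\[
T^\tm_\nu(a)=\nu(v\bfone_{v\le a})\,,\qquad T^\tc_\nu(a)=\nu(\min(v,a))\,,\qquad a\in[0,1]\,.
\]
Both increase to $\nu(v)$ at $a=1$. Unmasking lowers both profiles. Any observation lowers $T^\tc$, by Jensen's inequality. The two optimal rules act in the same way on their respective profiles:
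\begin{equation}\label{eq:cut}
\rL:\ T^\tm\mapsto\min(T^\tm,z)\,,\qquad\rF:\ T^\tc\mapsto\min(T^\tc,z)\,.
\end{equation}
Let $\Phi$ be the set of continuous nonincreasing maps $\phi:(0,1]\to[0,1]$. For $\phi\in\Phi$ put $g^\tm_\phi(v)=v\phi(v)$ and $g^\tc_\phi(v)=\int_0^v\phi$. Statements without a superscript hold for both types.

\begin{lemma}\label{lem:cone}
If $\phi\in\Phi$ is smooth on $[0,1]$, then $P_sg_\phi=g_{\phi_s}$ for some $\phi_s\in\Phi$. Consequently, for $\eps\ge0$,
\[
T_\rho\le T_\nu+\eps\quad\Longrightarrow\quad T_{\rho P_s}\le T_{\nu P_s}+\eps\,.
\]
\end{lemma}

\begin{proof}
Let $F(s,h)=P_sg_\phi(v(h))$ and $m=\tanh h$. Define $w=F/v$ in the masked case. In the continuous case define $w=-\partial_hF/(2mv)$, which is the derivative of $F$ with respect to $v$. In both cases $w(0,h)=\phi(v(h))$.

The function $w$ is bounded for bounded $s$. Indeed, \eqref{eq:P1} and $v(h+y)\le e^{2|y|}v(h)$ give $|F|+|\partial_hF|\le Cv$, and $\partial_hF$ is smooth and odd in $h$.

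We have $\partial_sF=\cG F$ and $\partial_s(\partial_hF)=(\cG+v)\partial_hF$. Using $\cG v=-v^2$ and $(\cG+v)(mv)=-2mv^2$, we find
\[
\partial_sw=\tfrac12\partial_h^2w+b(h)\,\partial_hw-c\,v\,w\,,\qquad
(b,c)=\begin{cases}(-\tanh h,\ 1)&\text{masked,}\\(\coth h-2\tanh h,\ 2)&\text{continuous.}\end{cases}
\]
Let $\de K=b(K)\de t+\de B$ with $K_0=h>0$. In the second case $K$ is a three-dimensional Bessel process with an added bounded drift, so it never hits zero. The Feynman--Kac formula gives
\[
w(s,h)=\E\Big[\phi(v(K_s))\exp\Big(-c\int_0^sv(K_t)\,\de t\Big)\Big]\in[0,1]\,.
\]
The process $|K|$ is Markov with continuous paths. Two copies therefore stay ordered if they are merged when they meet. Both factors in the expectation are nondecreasing in the path $|K|$. Hence $w$ is nonincreasing in $v$, which is the first claim.

Every $\phi_s\in\Phi$ has the form $\phi_s(v)=\omega([v,1])$ for a measure $\omega$ of mass at most one. Then $\nu(g_{\phi_s})=\int T_\nu\,\de\omega$. So the hypothesis gives $\rho P_s(g_\phi)\le\nu P_s(g_\phi)+\eps$. Let $\phi$ decrease to $\bfone_{v\le a}$.
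\end{proof}

Let $0\in I\subseteq[0,\Gamma]$. A family of laws $(\rho_\gamma)_{\gamma\in I}$ is \emph{admissible}, of type $\tm$ or $\tc$, if for all $\gamma\le\gamma'$ in $I$
\begin{equation}\label{eq:adm}
T_{\rho_0}\le T_{\delta_1}\,,\qquad T_{\rho_{\gamma'}}\le T_{\rho_\gamma P_{\gamma'-\gamma}}\,,\qquad\rho_\gamma(v)\le U(\gamma)\,.
\end{equation}
By Lemma \ref{lem:cone}, the curves of all five rules are $\tc$-admissible. Those of the three masked rules are also $\tm$-admissible.

\begin{lemma}\label{lem:comp}
Let $\nu$ be the curve of $\rL$ (for type $\tm$) or $\rF$ (for type $\tc$), with the linear schedule. If $\rho$ is admissible and $I$ contains the times $\gamma_\ell$ of $\nu$, then $T_{\rho_\gamma}\le T_{\nu_\gamma}+1/L$ for all $\gamma\in I$. In particular $\rho_\gamma(v)\le\nu_\gamma(v)+1/L$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cone} it suffices to show that $T_{\rho_{\gamma_\ell}}\le T_{\pi_\ell}+1/L$ for all $\ell\le L$. This is true for $\ell=0$. If it holds for $\ell$, then \eqref{eq:adm} and Lemma \ref{lem:cone} give
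\[
T_{\rho_{\gamma_{\ell+1}}}\le T_{\pi_\ell P_{\gamma_{\ell+1}-\gamma_\ell}}+1/L\,.
\]
We also have $T_{\rho_{\gamma_{\ell+1}}}\le U(\gamma_{\ell+1})=\pi_\ell(v)\le z_\ell=z_{\ell+1}+1/L$. Take the smaller of the two bounds and use \eqref{eq:cut}.
\end{proof}

\subsection{Monotone densities}

\begin{lemma}\label{lem:lr}
Let $\nu,\rho$ be nonzero finite measures on $(0,1]$, with $\de\nu/\de\rho$ nondecreasing in $v$. Then $\de(\nu P_s)/\de(\rho P_s)$ is nondecreasing. Also $\Lambda(\nu)\ge\Lambda(\rho)$, strictly unless the density is constant. The same holds for nonincreasing densities, with the inequality reversed.
\end{lemma}

\begin{proof}
By \eqref{eq:P2}, the transition density of $|h|$ from $r$ to $r'$ has the form $a_1(r)a_2(r')\cosh(rr'/s)$. So the new density at $r'$ is the average of the old one under the law proportional to $a_1(r)\cosh(rr'/s)\rho(\de r)$. These laws increase with $r'$ in likelihood ratio, hence stochastically. This proves the first claim. The second is Chebyshev's covariance inequality for the functions $v$ and $\de\nu/\de\rho$, under the law proportional to $v\,\rho(\de v)$.
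\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:se}}

Each cut is weakly continuous in the law it is applied to. For $\rL$ and $\rF$ this follows from \eqref{eq:cut}. The rules $\rM$ and $\rR$ send $T^\tm$ to $(T^\tm-(\nu(v)-z)_+)_+$ and to $T^\tm\min(1,z/\nu(v))$. For $\rI$, the mean of $\nu P_t$ is jointly continuous in $(\nu,t)$, and decreases strictly to zero unless $\nu=\delta_0$.

We show by induction that the law of $v(h^+_{o,\ell})$ tends to $\pi_\ell$. Assume this up to round $\ell$. By Lemma \ref{lem:clock}, $A_{\ell+1}-A_\ell\to\Delta:=\gamma_{\ell+1}-\gamma_\ell$ in probability. Fix a smooth $g$ and $\eps>0$. Apply \eqref{eq:ito} to $F=P_{\Delta+2\eps-(A-A_\ell)}g$ over the clause steps of round $\ell$, stopping if $A-A_\ell$ exceeds $\Delta+\eps$. Since $(\partial_\gamma+\cG)F=0$, we get
\[
\limsup_{\alpha\to\infty}\big|\E\,g(v(h_{o,\ell+1}))-\pi_\ell P_\Delta(g)\big|=O(\eps)\,.
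\]
Thus the law of $v(h_{o,\ell+1})$ tends to $\pi_\ell P_\Delta$, and continuity of the cut completes the induction.

The entropy is a continuous function of $v$, and $\cG\sH=-v/2$. Hence the $\ell$-th term in \eqref{eq:gain} tends to $\frac12\int_{\gamma_\ell}^{\gamma_{\ell+1}}V$. This gives the first formula. The second follows from $\int_0^\Gamma U=\int_0^1\xi'=\xi(1)$.\qed

\subsection{Proof of Theorem \ref{thm:opt}}

Take any sequence of local samplers with $\alpha\to\infty$. Use type $\tm$ if they are masked, and type $\tc$ in general. Let $\sigma(\gamma)$ be the first step after which $A\ge\gamma$, or the final step if there is none. Let $\tilde v_\gamma$ be the value of $v(h)$ at that moment. Thus $\tilde v_0=1$, and $\tilde v_\gamma=0$ for $\gamma>A_L$. Since $v(h)$ is a bounded supermartingale, $\E\tilde v_\gamma$ is nonincreasing.

\smallskip\noindent\emph{Step 1: the loss.} Apply \eqref{eq:ito} to $F=\sH$. The sum in \eqref{eq:gain} becomes $\frac12\E\sum v(h)\delta^2+o(1)$. For $\gamma$ in the interval $(A,A+\delta^2]$ of a clause step, $\tilde v_\gamma=v(h)+O(\alpha^{-1/2})$. Also $\E(A_L-\Gamma)_+=o(1)$ by Lemma \ref{lem:clock}. Hence
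\begin{equation}\label{eq:lb}
\cL_\alpha(\cA)\ge\log2-\frac12\int_0^\Gamma\E\tilde v_\gamma\,\de\gamma-o(1)\,.
\end{equation}

\noindent\emph{Step 2: the constraint.} Fix $\gamma\in(0,\Gamma]$ and $\eps>0$. Let $\ell$ be the first round with $\xi'(q_\ell)\ge\gamma-\eps$, which exists because $q_L=1$. Either $\ell=0$ and $A_\ell=0$, or $\xi'(q_{\ell-1})<\gamma-\eps$. In both cases $\P(A_\ell\ge\gamma)=o(1)$, by Lemma \ref{lem:clock}. When $A_\ell<\gamma$, the step $\sigma(\gamma)$ does not precede the own step of round $\ell$. Optional stopping gives
\begin{equation}\label{eq:cons}
\E\tilde v_\gamma\le1-q_\ell+o(1)\le U(\gamma-\eps)+o(1)\,.
\end{equation}

\noindent\emph{Step 3: the evolution.} Fix $\gamma<\gamma'$ and a smooth $\phi\in\Phi$. The clock overshoots any level by at most $C/\alpha$. Between $\sigma(\gamma)$ and $\sigma(\gamma')$ consider
\[
F(A,h)=P_{\gamma'+C/\alpha-A}\,g_\phi(v(h))\,.
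\]
By \eqref{eq:ito}, clause steps change its expectation by $o(1)$ in total. Own steps do not increase its expectation. For masked samplers this is because $F\ge0$, and an own step either keeps $v$ or sets it to $0$, where $F=0$. For general samplers, $F$ is concave and nondecreasing in $v$ by Lemma \ref{lem:cone}, and the conditional mean of $v$ does not increase. Since $F$ is Lipschitz in $A$ and vanishes after the final step,
\begin{equation}\label{eq:evol}
\E\,g_\phi(\tilde v_{\gamma'})\le\E\,P_{\gamma'-\gamma}g_\phi(\tilde v_\gamma)+o(1)\,.
\end{equation}

\noindent\emph{Step 4: comparison.} Let $\sR$ be $\rL$ or $\rF$ according to the type. Fix a linear schedule with $n$ steps, and let $V^n$ and $\cL^n$ be its mean curve and limiting loss. Choose a countable dense $I\subseteq[0,\Gamma]$ containing its times $\gamma_\ell$. Any subsequence of our samplers has a further subsequence along which the law of $\tilde v_\gamma$ converges, to $\rho_\gamma$ say, for all $\gamma\in I$. By \eqref{eq:cons} and \eqref{eq:evol}, $\rho$ is admissible. Lemma \ref{lem:comp} gives $\rho_\gamma(v)\le V^n(\gamma)+1/n$ on $I$. The integrands in \eqref{eq:lb} are monotone, so
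\[
\cL^n-\frac\Gamma{2n}\le\liminf_{\alpha\to\infty}\inf_\cA\cL_\alpha(\cA)\le\limsup_{\alpha\to\infty}\inf_\cA\cL_\alpha(\cA)\le\cL_\sR\le\cL^n\,.
\]
As $n$ is arbitrary, this proves the two limits and the bound for the linear schedule.

\smallskip\noindent\emph{Step 5: the stopping problem.} If $\tau$ is feasible in \eqref{eq:stop}, then $\tau\le\Gamma$. The laws $\rho_\gamma$ of $v(h_\gamma)\bfone_{\tau>\gamma}$ are $\tm$-admissible by the Markov property. By \eqref{eq:gen}, $\E\,\sH(h_\tau)=\log2-\frac12\int_0^\Gamma\rho_\gamma(v)\de\gamma$. This is at least $\cL_\rL$ by Lemma \ref{lem:comp}. Conversely, every curve of $\rL$ arises in this way, with $\tau$ the time at which the variable is unmasked.\qed

\subsection{Proof of Theorem \ref{thm:rank}}

By Theorem \ref{thm:opt}, only $\cL_\rI\le\cL_\rR\le\cL_\rM$ needs proof. For $\gamma<\Gamma$ define
\begin{equation}\label{eq:explicit}
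V_\rR(\gamma)=\min_{0\le s\le\gamma}U(s)\frac{V_0(\gamma)}{V_0(s)}\,,\qquad
V_\rI(\gamma)=\min_{0\le s\le\gamma}V_0\big(V_0^{-1}(U(s))+\gamma-s\big)\,.
\end{equation}
Along a curve of $\rR$, the ratio $V/V_0$ is constant between cuts and drops at cuts. Along a curve of $\rI$, the quantity $V_0^{-1}(V(\gamma))-\gamma$ is constant between cuts and grows at cuts. Since $V\le U$, we get $V\le V_\sR$ for both rules and every schedule.

With the linear schedule, a nontrivial cut at time $s$ leaves $V(s)\ge U(s)-1/L$. The evolution of the mean after the last cut is increasing and $1$-Lipschitz in its initial value; for $\rI$ this uses the convexity of $V_0$. Hence $V\ge V_\sR-1/L$. We conclude that $\cL_\sR=\log2-\frac12\int_0^\Gamma V_\sR$ for these two rules.

Let $s$ attain the second minimum in \eqref{eq:explicit}, and put $t=V_0^{-1}(U(s))-s$. Comparison with $s=0$ shows that $t\ge0$. By log-convexity,
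\[
V_\rI(\gamma)=U(s)\frac{V_0(\gamma+t)}{V_0(s+t)}\ge U(s)\frac{V_0(\gamma)}{V_0(s)}\ge V_\rR(\gamma)\,.
\]
Thus $\cL_\rI\le\cL_\rR$.

Finally, take any curve of $\rM$, restricted to $(0,1]$. Each cut multiplies it by a nondecreasing function of $v$. By Lemma \ref{lem:lr}, its density with respect to $\delta_1P_\gamma$ is always nondecreasing, so $\Lambda(\nu_\gamma)\ge\lambda(\gamma)$ as long as $V>0$. Therefore $V/V_0$ is nonincreasing. Together with $V\le U$, this gives $V\le V_\rR$.\qed

\subsection{Proof of Theorem \ref{thm:thr}}

Here $\Gamma=k\beta^2$ and $U(\gamma)=1-(\gamma/\Gamma)^{1/(k-1)}$, which increases with $\beta$. Put
\[
\kappa(\gamma)=-\frac{U'(\gamma)}{U(\gamma)}=\frac1{\Gamma(k-1)q^{k-2}(1-q)}\,,\qquad\text{where }\gamma=\xi'(q)\,.
\]
Since $k\ge3$, $\kappa$ diverges at both ends of $(0,\Gamma)$. Near any given $\beta$ we can thus fix $0<s_0<s_1<\Gamma$ with $\kappa\ge2$ outside $(s_0,s_1)$. By \eqref{eq:explicit},
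\begin{equation}\label{eq:crit}
\cE_\rR=0\iff\lambda\le\kappa\ \text{on }(0,\Gamma)\,,\qquad
\cE_\rI=0\iff\lambda\circ V_0^{-1}\circ U\le\kappa\ \text{on }(0,\Gamma)\,.
\end{equation}
We also use the following criterion, valid for any rule with the linear schedule:
\begin{equation}\label{eq:track}
\nu_\gamma(v^2)\le-U'(\gamma)\ \text{on }(0,\Gamma)\quad\Longrightarrow\quad U-V\le1/L\,.
\end{equation}
Indeed, $U-V$ is zero before the first cut at time zero, and at most $1/L$ after any nontrivial cut. By the hypothesis it does not increase between cuts. The hypothesis is automatic wherever $\kappa\ge1$, since $\nu_\gamma(v^2)\le U(\gamma)$. In particular all five thresholds are positive.

\paragraph{Part $(a)$.} Let $\beta'<\beta$, and let $\rho$ be $\tc$-admissible for $\beta$. Then $\gamma\mapsto\rho_{\gamma(\beta/\beta')^2}$ is $\tc$-admissible for $\beta'$, because applying $P_s$ lowers $T^\tc$. Lemma \ref{lem:comp} gives $\cE_\rF(\beta')\le\cE_\rF(\beta)$. Hence $\cE_\rF=0$ below $\beta_\rF$.

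By \eqref{eq:loss}, $H(\bx^*|G)/N$ is at most any loss, which gives the upper bound on the entropy. For the lower bound, compare the planted signs with uniform ones:
\[
I(\bx^*;G)\le M\,2^{-k}\sum_{s}\psi_a\log\psi_a\le N\big(\beta^2/2+o(1)\big)\,.
\]

\paragraph{Part $(b)$: $\beta_\rF\le\beta_{\rm d}$.} Every curve has $V\le V_0$ by \eqref{eq:adm}. For $\beta>\beta_{\rm d}$ we have $V_0<U$ on an interval, so $\cE_\rF>0$. In particular all thresholds are finite.

\paragraph{Part $(b)$: $\beta_\rR<\beta_\rI$.} Let $\beta=\beta_\rR$. By continuity $\lambda\le\kappa$. So $U/V_0$ is nonincreasing, and it decreases strictly near zero. Thus $V_0^{-1}(U(\gamma))>\gamma$ for $\gamma>0$. Since $\lambda$ decreases strictly, the second condition in \eqref{eq:crit} holds strictly on $[s_0,s_1]$. It therefore persists for slightly larger $\beta$.

\paragraph{Part $(b)$: $\beta_\rR<\beta_\rL$.} Again let $\beta=\beta_\rR$. Stop the diffusion \eqref{eq:sde} at rate $v(h_\gamma)$ during $[0,s_0]$. Let $\rho_\gamma$ be the law of $v(h_\gamma)$ on the event of survival, and $R(\gamma)=\rho_\gamma(v)$. Before $s_0$ we have $-R'/R=2\Lambda(\rho_\gamma)\le2$.

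For $\gamma\ge s_0$, the density of $\rho_\gamma$ with respect to $\delta_1P_\gamma$ is $\E[\exp(-\int_0^{s_0}v(h_t)\de t)\,|\,h_\gamma]$. It is nonincreasing in $v$, by Lemma \ref{lem:lr} applied to Riemann sums. Given $h_\gamma$ the path is a Brownian bridge, so this density is less than one and tends to one as $|h_\gamma|\to\infty$. It is thus not constant, and $-R'/R=\Lambda(\rho_\gamma)<\lambda\le\kappa$ from $s_0$ on.

By compactness of $[s_0,s_1]$, we have $-R'/R\le\kappa$ everywhere for slightly larger $\beta$. For such $\beta$, add independent stopping at the deterministic rate $\kappa+R'/R$. The resulting $\tau$ meets the constraint in \eqref{eq:stop} with equality. Hence $\cE_\rL=0$.

\paragraph{Part $(b)$: $\beta_\rM<\beta_\rR$.} At $\beta_\rR$ there is $\gamma_*\in(s_0,s_1)$ with $\lambda(\gamma_*)=\kappa(\gamma_*)$, since otherwise $\beta$ could be increased in \eqref{eq:crit}. Theorem \ref{thm:rank} gives $\beta_\rM\le\beta_\rR$. Suppose equality holds. Then there are $\beta_n\to\beta_\rR$ and curves $\nu^n$ of $\rM$ whose means $V^n$ tend to $U$ in $L^1$. By monotonicity they converge pointwise on $(0,\Gamma)$.

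On $[s_0/2,s_0]$ we have $\Lambda\le1$ and $\kappa\ge2$. So for large $n$ the cuts in this interval remove at least some fixed amount $\eta>0$ of the mean. Choose $b$ with $\P(\max_{t\le s_0}|h_t|>b)<\eta$. Then some cut, at a time $s\in[s_0/2,s_0]$, removes variables with $|h|\le b$. It therefore removes all those with $|h|>b$.

Let $\rho^s_\gamma$ be the law of $v(h_\gamma)$ on the event $|h_s|\le b$. For $\gamma\ge s$, the density of $\nu^n_\gamma$ on $(0,1]$ with respect to $\rho^s_\gamma$ is nondecreasing, by Lemma \ref{lem:lr}. The density of $\rho^s_\gamma$ with respect to $\delta_1P_\gamma$ is also nondecreasing, and it is not constant since it vanishes as $|h_\gamma|\to\infty$. By compactness in $(s,\gamma)$, there is $c>0$ such that
\[
\Lambda(\nu^n_\gamma)\ge\Lambda(\rho^s_\gamma)\ge\lambda(\gamma)+c\qquad\text{for }\gamma\in[\gamma_*,s_1]\,.
\]
Thus $\log V^n(\gamma_*)-\log V^n(\gamma)\ge\int_{\gamma_*}^\gamma(\lambda+c)$. Letting $n\to\infty$ and then $\gamma\downarrow\gamma_*$ gives $\kappa(\gamma_*)\ge\lambda(\gamma_*)+c$, a contradiction.

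\paragraph{Part $(b)$: $\beta_\rL<\beta_\rF$.} Let $\beta=\beta_\rL$. By \eqref{eq:stop}, $\cL_\rL$ is nonincreasing in $\beta$, and it follows that $\cE_\rL(\beta)=0$. By Lemma \ref{lem:comp}, the profiles of $\rL$ with linear schedules are uniformly Cauchy as $L\to\infty$. Let $\rho$ be the weak limit of these curves. It is $\tc$-admissible. Its mean equals $U$ almost everywhere, hence everywhere by monotonicity. Differentiating $U(\gamma+s)\le\rho_\gamma P_s(v)$ at $s=0$ gives
\begin{equation}\label{eq:second}
\rho_\gamma(v^2)\le-U'(\gamma)\,.
\end{equation}
By time $s_0$, any masked curve has unmasked a fraction at least $\eta:=V_0(s_0)-U(s_0)>0$. So $T^\tc_{\rho_\gamma}(a)\le(1-\eta)a$ for $\gamma\ge s_0$.

Now let $\nu$ be the curve of $\rF$ at a slightly larger $\beta'$, with a linear schedule and $L$ large. Write $\tilde U$ for the function $U$ at $\beta'$. Up to time $s_1$, every nontrivial cut has target at least $U(s_1)-1/L$. So no cut pushes $|h|$ beyond a fixed level $b$, and $|h|\le b+s_1+2\max_{t\le s_1}|B_t|$. Hence there is $a_0>0$, independent of $\beta'$ and $L$, such that $T^\tc_{\nu_\gamma}(a)\ge(1-\eta/2)a$ for $a\le a_0$ and $\gamma\le s_1$.

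The family $\rho$, extended by $\delta_0$, is also admissible for $\beta'$. So Lemma \ref{lem:comp} gives $T^\tc_{\rho_\gamma}\le T^\tc_{\nu_\gamma}+1/L$. For $\gamma\in[s_0,s_1]$ we obtain
\[
\int_0^1\big(T^\tc_{\nu_\gamma}-T^\tc_{\rho_\gamma}\big)\,\de a\ge\frac{\eta a_0^2}4-\frac1L\,.
\]
Every law satisfies $\nu(v^2)=2\nu(v)-2\int_0^1T^\tc_\nu$. Together with \eqref{eq:second}, this yields
\[
\nu_\gamma(v^2)\le-U'(\gamma)+2\big(\tilde U(\gamma)-U(\gamma)\big)+\frac2L-\frac{\eta a_0^2}2\le-\tilde U'(\gamma)
\]
on $[s_0,s_1]$, for $\beta'$ close to $\beta$ and all large $L$. By \eqref{eq:track}, $\cE_\rF(\beta')=0$.

\paragraph{Part $(c)$: masked samplers.} Take any curve of $\rL$. Cuts do not increase $\nu_\gamma(\sqrt v-v)$, which starts at zero. Between cuts its derivative is $\nu_\gamma(v^2-\sqrt v/2)\le U(\gamma)/2$, by \eqref{eq:gen}. Next, \eqref{eq:P2} and Cauchy--Schwarz give
\[
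P_sv=e^{-s/2}\sqrt v\ \E\sech(h+\sqrt sZ)\le e^{-s/2}(\pi s)^{-1/4}\sqrt v\,.
\]
For $s=3$ the constant is less than $0.128$. Assume $\Gamma\ge5.2$. Then
\[
V(13/4)\le0.128\,\nu_{1/4}(\sqrt v)\le0.128\Big(U(1/4)+\frac12\int_0^{1/4}U\Big)\,.
\]
Put $r=\log(4\Gamma/13)\ge\log1.6>0.47$. As a function of $\log(\Gamma/\gamma)$, $U$ is concave and vanishes at zero. So $U(\gamma)\le U(13/4)\log(\Gamma/\gamma)/r$ for $\gamma\le13/4$. Therefore
\[
\frac{V(13/4)}{U(13/4)}\le0.128\cdot\frac{9(r+\log13)+1}{8r}<0.97\,.
\]
Since $V$ is nonincreasing, $U-V$ is bounded below by a positive constant on a fixed interval to the right of $13/4$, for every schedule. So $\cE_\rL>0$.

\paragraph{Part $(c)$: continuous samplers.} By \eqref{eq:crit},
\[
\frac1{k\beta_\rI^2}=\sup_{0<q<1}\ \lambda\big(V_0^{-1}(1-q)\big)\cdot(k-1)q^{k-2}(1-q)\,.
\]
As $k\to\infty$, the maximum of the second factor tends to $1/e$, and this factor vanishes uniformly away from $q=1$. The first factor tends to $1/2$ as $q\to1$. Hence $k\beta_\rI^2\to2e$.

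Finally, let $S(\gamma)$ be the variance of $v$ along a curve of $\rF$. Cuts are $1$-Lipschitz maps of $v$, so they do not increase $S$. Between cuts, \eqref{eq:gen} and $V\nu_\gamma(v^2)\le\nu_\gamma(v^3)$ give $S'\le4\nu_\gamma(v^2)\le4S+4U^2$. Since $U\le\log(\Gamma/\gamma)/(k-1)$, Gronwall's inequality yields $S\le8\Gamma e^{4\Gamma}/(k-1)^2$. Hence
\[
\frac{\nu_\gamma(v^2)}{-U'(\gamma)}\le\Gamma(k-1)q^{k-2}\big(S+(1-q)^2\big)\le\frac{8\Gamma^2e^{4\Gamma}}{k-1}+\frac{4\Gamma}k\,.
\]
For $\Gamma=\frac15\log k$ the right-hand side tends to zero. By \eqref{eq:track}, $\cE_\rF=0$ for large $k$.\qed

\end{document}
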